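# Qualitative robustness at the scale of the estimation error: an exact criterion

Claude

*Autonomous unpublished manuscript*

Hampel's theorem on qualitative robustness is extended to the errors of plug-in estimators under arbitrary normalization, and its continuity hypothesis is replaced by a necessary and sufficient one. The observations are independent and identically distributed on a Polish space. The error laws are tight and asymptotically equicontinuous at a distribution if and only if a truncated bias tends to zero there and a Hellinger-type modulus is bounded and asymptotically equicontinuous there. For a single real functional, this can happen without a degenerate limit point only if the normalization is of order $n^{1/2}$. The condition on the modulus then becomes finiteness and weak continuity of the slope of the functional. Neither consistency nor differentiability is assumed, and an example shows that differentiability does not follow.

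## 1. Introduction and motivation

Let $G_n$ be the empirical measure of $n$ independent observations from $G$. Hampel (1971) calls a sequence of estimators robust at $F$ if the laws of $T_n(G_n)$, as functions of $G$, are equicontinuous at $F$ in the Prokhorov distance. His main theorem derives robustness from weak continuity of the sequence at $F$, together with continuity of each estimator in the observations. Under a consistency assumption he obtains a converse.

The theorem has been extended to abstract parameter spaces by Cuevas (1988), to finer topologies by Krätschmer, Schied and Zähle (2014), and to general models by Zähle (2016). Boente, Fraiman and Yohai (1987) treat dependent data. Mizera (2010) gives the theorem and its converse under minimal assumptions.

For large $n$, the continuity criteria in this literature describe laws that collapse to points. They show that the estimate stays near the right value. Standard errors and confidence intervals, however, depend on the law of a magnified error $a_n\{T(G_n)-T(G)\}$. Continuity of $T$ does not control that law, and the sequence $\{a_nT\}$ usually violates Hampel's hypothesis. We ask what replaces continuity at this scale.

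Theorem 1 answers the question for every sequence of real functionals; its first corollary covers vector-valued ones. Besides the vanishing of a bias, the condition is continuity of the *modulus* of $T_n$, in place of continuity of $T_n$ itself. Hampel's theorem falls under the case where this modulus tends to zero. Theorem 2 includes the small sample sizes, and its converse part needs no consistency assumption.

For a single functional $T$, Theorem 3 gives the criterion a simple form. The errors $n^{1/2}\{T(G_n)-T(G)\}$ are asymptotically robust at $F$ exactly when

- the Fisher–Rao slope of $T$ is finite and weakly continuous at $F$, and
- the truncated bias of $T(G_n)$ is $o(n^{-1/2})$ as $n\to\infty$ and $G\to F$.

No other order of normalization gives robust errors without a degenerate limit point. On a finite sample space, at a distribution of full support, the bias condition becomes a condition on second differences (Theorem 4). Section 6 determines how much these conditions restrict the effect of gross errors. We consider only independent, identically distributed data, and give no analogue of Hampel's Π-robustness.

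Sufficient conditions for stability of normalized laws are known for smooth functionals. Compare Bickel and Freedman (1981), Bednarski, Clarke and Kolkiewicz (1991), and the root-$n$ version of Hampel's definition studied for means and medians by Gordienko et al. (2013). The nearest converses known to us start from additional structure. Van der Vaart (1991) and Bednarski and Clarke (1998) deduce differentiability from root-$n$ regularity and further conditions on the limits. Mammen (1992) relates bootstrap consistency to normality for linear statistics. Fang and Santos (2019) relate it to linearity of the derivative for directionally differentiable maps. Here no rate, limit law or expansion is presupposed.

The proof uses repeated resampling. This is the Wright–Fisher chain, and it is the nonparametric form of the bootstrap chain used for bias reduction by Koltchinskii and Zhilova (2021). After $k$ generations only a fraction of about $2/k$ of the observations have descendants (compare Kingman (1982)). A nearly unbiased functional is nearly a martingale along the chain, so it is close to an average of statistics that each use a small part of the sample. Hoeffding's (1948, 1963) projection and blocking arguments can then be applied. The use of a Hellinger modulus to measure estimation error is taken from Donoho and Liu (1991).

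## 2. The distances and some of their properties

Let $\Omega$ be a complete separable metric space and $\mathscr F$ the set of its Borel probability measures. We write $\pi$ for the Prokhorov distance. Unless another distance is named, neighborhoods and continuity in $\mathscr F$ refer to $\pi$.

The Fisher–Rao distance is
$$h(G,H)=2\arccos\int(dG\,dH)^{1/2}.$$
It is twice the angle between the square roots of the densities. It is a complete metric, and any two distributions are joined by a geodesic, namely the great circle arc between these roots. We need three elementary facts.

**(H1)** The total variation distance satisfies $\sup_A|G(A)-H(A)|\le\sin\{h(G,H)/2\}$. Affinities multiply under products. Hence $h(G,H)\le n^{-1/2}$ implies $\sup_A|G^n(A)-H^n(A)|\le\frac12$.

**(H2)** If $dH=(1+w)\,dG$, then $h(G,H)\le2\|w\|_{L^2(G)}$. Indeed, Hölder's inequality gives $\cos^2(h/2)\,(1+\|w\|_2^2)\ge1$, that is, $\tan(h/2)\le\|w\|_2$.

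**(H3)** By the Cauchy–Schwarz inequality, the path $\alpha\mapsto F\cos^2\alpha+G\sin^2\alpha$ is 2-Lipschitz for $h$. So $G$ can be reached from $F$ through mixtures of the two in $\lceil4/t\rceil$ steps of length at most $t$.

Given continuous $\varphi_1,\dots,\varphi_d:\Omega\to[0,1]$, put
$$\rho(G,H)=\max_i\Big|\int\varphi_i\,d(G-H)\Big|,\qquad U_r=\{G:\rho(F,G)<r\}.$$
The sets $U_r$ are open and convex, and $\rho\le h$. Every neighborhood of $F$ contains such a set. Choosing $U_r$ will always include choosing the $\varphi_i$. With $\gamma=n^{-1/4}$, Hoeffding's inequality gives, for every $G$,
$$P\{\rho(G,G_n)\ge\gamma\}\le e_n:=2d\exp(-2n^{1/2}).\tag{1}$$
Note that $e_n$ tends to zero faster than every power of $n$.

Once $F$ is fixed, limits and upper limits of quantities depending on $n$ and $G$ are taken **jointly as $n\to\infty$ and $G\to F$**, unless stated otherwise. A statement holds *eventually* if it holds for all $n\ge n_0$ and all $G$ in a neighborhood of $F$ that does not depend on $n$.

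## 3. Sequences of functionals and repeated resampling

Let $T_n:\mathscr F\to\mathbb R$, $n\ge1$. We identify a sample $x\in\Omega^n$ with its empirical measure, and assume only that $x\mapsto T_n(x)$ is Borel. Any normalization is regarded as part of $T_n$. The *error*, the *bias* and the *modulus* are
$$Z_n(G)=T_n(G_n)-T_n(G),\qquad b_n(G)=E[Z_n(G);\,|Z_n(G)|\le n],$$
$$s_n(G)=\sup\{|T_n(H)-T_n(G)|:h(G,H)\le n^{-1/2}\}.$$
The truncation in $b_n$ avoids an integrability assumption. We denote by $s_n^+(G)$ the last supremum taken without absolute values.

LEMMA 1. *Suppose $s_n(G)$ is eventually bounded. Let $\tilde T_n$ be $T_n-T_n(F)$ clipped to $[-n^{2/3},n^{2/3}]$. Then eventually $\tilde T_n=T_n-T_n(F)$, the two sequences have the same $s_n$ and $s_n^+$, their errors differ with probability at most $e_n$, and their biases differ by at most $2ne_n$.*

PROOF. Let $s_n\le S$ on $U_{2r}$ for large $n$. By (H3) and convexity, $|T_n-T_n(F)|\le S\lceil4n^{1/2}\rceil\le n^{2/3}$ on $U_{2r}$ for large $n$. The remaining assertions hold on $U_r$ by (1) and $\rho\le h$. ∎

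We call a sequence *reduced* if $|T_n|\le n^{2/3}$. For such a sequence, $b_n(G)=EZ_n(G)$ when $n\ge8$.

Let $X=(X_1,\dots,X_n)$ have law $G^n$. A bounded function $V$ of $X$ has the orthogonal decomposition $V=\sum_IV_I$ of Hoeffding (1948), indexed by the subsets of $\{1,\dots,n\}$. If $V$ depends only on the coordinates in $A$, then $V_I=0$ unless $I\subset A$. For symmetric $V$ we write
$$V=EV+\sum_i\psi_V(X_i)+R_V,\qquad\psi_V(x)=E[V\mid X_1=x]-EV.$$
By orthogonality, $\|R_V-R_{V'}\|_2$ and $n^{1/2}\|\psi_V-\psi_{V'}\|_2$ are at most $\|V-V'\|_2$.

We also use Burkholder's (1966) inequalities: for martingale differences $D_i$, each of $E(\sum D_i)^4$ and $E(\sum D_i^2)^2$ is at most a universal constant times the other.

Fix $n$. The *resampling chain* starts at $\Gamma_0=G$, and $\Gamma_{j+1}$ is the empirical measure of $n$ independent draws from $\Gamma_j$. We realize it as
$$\Gamma_1=X,\qquad\Gamma_{k+1}=X\circ J=(X_{J(1)},\dots,X_{J(n)}),\qquad J=u_1\circ\dots\circ u_k.$$
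Here the $u_j$ are independent uniform random maps of $\{1,\dots,n\}$ into itself, independent of $X$. Let $A$ be the range of $J$, and $m=|A|$. The law of $J$ is invariant under composition on the left with a permutation.

LEMMA 2. *Fix $k\ge1$. Then $m/n$ converges in probability to a number $p_k\le2/(k+2)$. Hence, for $n\ge n(k)$,*
$$E(m/n)^2\le4/k^2,\qquad E(m/n)\le2/k.\tag{2}$$
*For such $n$ and any $G$, let $Y$ be a bounded measurable function of $\Gamma_{k+1}$ and $W=E[Y\mid X]$. Then, with a universal constant $C$,*
$$\|R_W\|_2\le(2/k)\|Y\|_2,\qquad n\int\psi_W^4\,dG\le Ck^{-3}EY^4.\tag{3}$$

PROOF. The image of a set of size $l$ under a uniform random map has mean size $n\{1-(1-1/n)^l\}$. Changing one value of the map changes this size by at most one, so its variance is at most $n$. By induction $m/n\to p_k$, where $p_0=1$ and $p_k=1-\exp(-p_{k-1})$. Since $1-e^{-p}\le2p/(2+p)$, we have $1/p_k\ge1/p_{k-1}+\frac12$. This proves the first assertion and (2).

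Write $Y_J$ for $Y$ as a function of $X$ with $J$ fixed, and $E_J$ for the average over $J$. Then $W_I=E_J[Y_{J,I}1_{\{I\subset A\}}]$. For $|I|\ge2$, symmetry gives
$$P\{I\subset A\}\le\frac{E\,m(m-1)}{n(n-1)}\le4/k^2.$$
Thus $W_I^2\le4k^{-2}E_JY_{J,I}^2$. Integrating and summing over $I$ gives the first part of (3).

Likewise $P\{i\in A\}\le2/k$, and Hölder's inequality gives $W_{\{i\}}^4\le(2/k)^3E_JY_{J,\{i\}}^4$. Let $D_i$ be the martingale differences of $Y_J$ along $X_1,\dots,X_n$. Then $Y_{J,\{i\}}=E[D_i\mid X_i]$, so
$$\sum_iEY_{J,\{i\}}^4\le E\Big(\sum_iD_i^2\Big)^2\le C\,EY_J^4.$$
This gives the second part. ∎

For a reduced sequence we shall apply the lemma to $Y=T_n(\Gamma_{k+1})-T_n(G)$. Write $Z=Z_n(G)$. The variables $D_j=T_n(\Gamma_{j+1})-T_n(\Gamma_j)-b_n(\Gamma_j)$ are martingale differences, and
$$Y=\sum_{j=0}^kD_j+\sum_{j=0}^kb_n(\Gamma_j),\qquad W-Z=\sum_{j=1}^kE[b_n(\Gamma_j)\mid X].\tag{4}$$

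## 4. Sequences with robust errors

DEFINITION. The sequence $\{T_n\}$ has *asymptotically robust errors* at $F$ if the laws $\mathscr LZ_n(F)$ are tight and
$$\pi(\mathscr LZ_n(G),\mathscr LZ_n(F))\to0\qquad(n\to\infty,\ G\to F).$$
It has *robust errors* at $F$ if these laws are tight and the supremum of the displayed distance over all $n\ge1$ tends to zero as $G\to F$.

Tightness excludes normalizations so large that mass escapes to infinity. We first show that the errors of a reduced sequence cannot be uniformly tight near $F$ without having bounded fourth moments. Put $\varepsilon_0=7^{-5}/256$.

LEMMA 3. *Let $\{T_n\}$ be reduced. If, for some $M\ge1$, eventually $P\{|Z_n(G)|>M\}\le\varepsilon_0$, then $EZ_n(G)^4$ is eventually bounded.*

PROOF. Let the hypothesis hold on $U_{2r}$, let $n$ be large, and put
$$q(t,u)=\sup_{G\in U_u}P\{|Z_n(G)|>t\}.$$
We claim that, for $t\ge M$ and $0<u\le2r-4\gamma$,
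$$q(7t,u)\le e_n+32\{q(t,u+4\gamma)+e_n\}^2.\tag{5}$$

Fix $G\in U_u$ and take $k=3$. Define
$$B=\{x:|T_n(x)-T_n(G)|>4t\},$$
$$D=\{x:|T_n(x)-T_n(G)|>7t,\ \rho(G,x)<\gamma\}.$$
Consider the first step of the chain that changes $T_n$ by more than $t$ or has $\rho$-length at least $\gamma$. A union bound over this step gives
$$P\{X\circ J\in B\}\le4\{q(t,u+4\gamma)+e_n\}.\tag{6}$$
The same argument, applied to three steps starting at $x\in D$, gives
$$P\{x\circ J\notin B\}\le3(\varepsilon_0+e_n)\le\tfrac18.\tag{7}$$

Let $J'$ be an independent copy of $J$, and let $\mathcal E$ be the event that both ranges have size at most $n/2$. Since $p_3\le2/5$, we have $P(\mathcal E)\ge3/4$ for large $n$. Choose a permutation $\tau_J$ taking the range of $J$ to an initial segment of $\{1,\dots,n\}$, and a permutation $\tau'_{J'}$ taking the range of $J'$ to a final segment. With an independent uniform permutation $\kappa$, put
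$$K=\kappa\tau_JJ,\qquad K'=\kappa\tau'_{J'}J'.$$
Both have the law of $J$, and on $\mathcal E$ their ranges are disjoint.

Let $\mathcal E'$ be the event that $\mathcal E$ occurs and that $X\circ K$ and $X\circ K'$ both lie in $B$. By (7), $P(\mathcal E')\ge\frac12G^n(D)$. On the other hand, condition on $(J,J',\kappa)$. On $\mathcal E$ the two samples are then independent, and they lie in $B$ with probabilities $\beta(J)$ and $\beta(J')$, where $\beta(J)=P\{X\circ J\in B\mid J\}$. Hence $P(\mathcal E')\le\{E\beta(J)\}^2$. Together with (6) and (1), this proves (5).

Put $q_j=q(7^jM,2r-4j\gamma)$ for integers $0\le j\le\log n$. For large $n$, all these radii exceed $r$, and $e_n\le\frac12\varepsilon_07^{-5j}$ for all these $j$. Since $q_0\le\varepsilon_0$ and $128\varepsilon_0=\frac127^{-5}$, induction in (5) gives $q_j\le\varepsilon_07^{-5j}$. At the last index, $7^jM$ exceeds the bound $2n^{2/3}$ on $|Z_n(G)|$. So on $U_r$,
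$$EZ_n(G)^4\le M^4\Big(1+\varepsilon_0\sum_{j\ge0}7^{4(j+1)-5j}\Big).\qquad∎$$

The same moment bound follows from the bias and the modulus.

LEMMA 4. *Let $\{T_n\}$ be reduced. If $b_n(G)$ and $s_n(G)$ are eventually bounded, then so is $EZ_n(G)^4$.*

PROOF. Let $S\ge1$ bound $|b_n|$ and $s_n$ on $U_{2r}$ for large $n$. Put $k=54^2$ and $\Phi(u)=\sup_{G\in U_u}\|Z_n(G)\|_2$. Let $G\in U_u$, where $u'=u+(k+1)\gamma\le2r$. The constants $C_1,C_2$ below depend only on $S$.

By (1), the states $\Gamma_0,\dots,\Gamma_k$ lie in $U_{u'}$ except with probability $ke_n$. Since the sequence is reduced, it follows for large $n$ that $\|b_n(\Gamma_j)\|_2\le2S$ and $\|D_j\|_2\le\Phi(u')+1$ for $j\le k$. Thus (3) and (4) give
$$\|R_Z\|_2\le\|Z-W\|_2+(2/k)\|Y\|_2\le C_1+3k^{-1/2}\Phi(u').\tag{8}$$

To bound the linear part, take $g\ge0$ with $\|g\|_{L^2(G)}=1$, and put
$$w=\frac{g-\int g\,dG}{2n^{1/2}},\qquad dH=(1+w)\,dG.$$
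Then $w\ge-\frac12$, so $H\in\mathscr F$, and $h(G,H)\le n^{-1/2}$ by (H2). Consequently $ET_n(H_n)-ET_n(G_n)$ has absolute value at most $3S$. This difference equals
$$\tfrac12n^{1/2}\int\psi_Zg\,dG+E\Big[R_Z\prod_i\{1+w(X_i)\}\Big].$$
The product has $L^2$-norm at most $e^{1/8}<2$. Take $g$ proportional to the positive part of $\psi_Z$, and then to its negative part. We obtain $n^{1/2}\|\psi_Z\|_2\le12S+8\|R_Z\|_2$, and hence $\|Z\|_2\le13S+9\|R_Z\|_2$. By (8) and the choice of $k$,
$$\Phi(u)\le C_2+\tfrac12\Phi(u+(k+1)\gamma).$$

Starting at $u=r$, we may iterate this $\lceil\log_2n\rceil$ times when $n$ is large. As $\Phi\le2n^{2/3}$, we get $\Phi(r)\le2C_2+1$. Chebyshev's inequality and Lemma 3 complete the proof. ∎

The next lemma identifies the modulus with the standard deviation of the error.

LEMMA 5. *Suppose $b_n(G)\to0$ and $s_n(G)$ is eventually bounded. Then there are functions $\psi=\psi_{n,G}\in L^2(G)$ with $\int\psi\,dG=0$ such that, with $v_n(G)=n^{1/2}\|\psi\|_2$:*

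(i) *$Z_n(G)-\sum_i\psi(X_i)\to0$ in probability, and $n\int_{|\psi|>\varepsilon}\psi^2\,dG\to0$ for every $\varepsilon>0$;*

(ii) *uniformly over all $H$ with $h(G,H)\le n^{-1/2}$,*
$$T_n(H)-T_n(G)-2n\int\psi\,(dG\,dH)^{1/2}\to0;$$

(iii) *$s_n(G)-v_n(G)\to0$ and $s_n^+(G)-v_n(G)\to0$;*

(iv) *$\pi\big(\mathscr LZ_n(G),N(0,s_n(G)^2)\big)\to0$.*

PROOF. By Lemma 1 we may assume that the sequence is reduced. Take $\psi=\psi_Z$. By Lemma 4, $v_n(G)$ is eventually bounded. In this proof $C$ denotes constants that do not depend on $k$.

For fixed $k$ and $j\le k$, the hypothesis, Lemma 4 and (1) give $\|b_n(\Gamma_j)\|_4\to0$ and $\limsup\|D_j\|_4\le C$. By (4) and Burkholder's inequality,
$$EY\to0,\qquad\|W-Z\|_2\to0,\qquad\limsup\|Y\|_4\le Ck^{1/2}.\tag{9}$$

(i) From (3) and (9),
$$\limsup\|R_Z\|_2\le Ck^{-1/2},\qquad n\|\psi-\psi_W\|_2^2\to0,\qquad\limsup n\int\psi_W^4\,dG\le C/k.$$
We also have the pointwise inequality
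$$\psi^21_{\{|\psi|>\varepsilon\}}\le4(\psi-\psi_W)^2+16\varepsilon^{-2}\psi_W^4.$$
Since $k$ is arbitrary and $EZ\to0$, assertion (i) follows.

(ii) Let $\xi,\eta$ be the square roots of the densities of $G,H$ with respect to $\mu=G+H$. Put $\theta=h(G,H)/2$ and $c=\cos\theta$, so that $\theta^2\le1/(4n)$. In $L^2(\mu)$ write $\eta=c\xi+\zeta$, where $\zeta\perp\xi$ and $\|\zeta\|_2=\sin\theta$.

Fix $J$, and work in $L^2(\mu^A)$. Let $\xi_A,\eta_A$ be the tensor powers of $\xi,\eta$ over $A$. Let $\Lambda$ be the sum of the $m$ tensors obtained from $\xi_A$ by replacing one factor by $\zeta$. Put $\Delta=\eta_A-\xi_A$ and $\Xi=\Delta-\Lambda$. Then
$$\|\Delta\|_2^2=2(1-c^m)\le2m(1-c)\le m\theta^2,$$
and
$$\begin{aligned}\|\Xi\|_2^2&=2(1-c^m)+m(1-2c^{m-1})\sin^2\theta\\&\le m\sin^2\theta\,\Big\{\frac{1-c}{1+c}+2(1-c^{m-1})\Big\}\le(m\theta^2)^2.\end{aligned}$$
By (2), therefore,
$$E_J\|\Delta\|_2^2\le\frac1{2k},\qquad E_J\|\Xi\|_2^2\le\frac1{4k^2}.\tag{10}$$

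Let $y(x)=T_n(x\circ J)-T_n(G)$, a function of the coordinates in $A$. With all integrals taken against $\mu^A$,
$$E_J\!\int y(\eta_A^2-\xi_A^2)=2E_J\!\int y\xi_A\Lambda+2E_J\!\int y\xi_A\Xi+E_J\!\int y\Delta^2.\tag{11}$$
The admissible $H$ tend to $F$ uniformly, so (9) also holds for the chain started at $H$. Hence the left side of (11) is $T_n(H)-T_n(G)+o(1)$.

Since $\int\xi\zeta\,d\mu=0$, the first term on the right equals
$$2E_J\sum_{i=1}^n\int Y_{J,\{i\}}\,\xi\zeta\,d\mu=2n\int\psi_W\,\xi\zeta\,d\mu.$$
Replacing $\psi_W$ by $\psi$ changes this by at most $n^{1/2}\|\psi_W-\psi\|_2$, which tends to zero. Moreover $\int\psi\xi\zeta\,d\mu=\int\psi\,(dG\,dH)^{1/2}$, because $\psi$ is centered.

By (10), the second term is at most $\|Y\|_2/k$ in absolute value. For the third, use Hölder's inequality and $\Delta^2\le\xi_A^2+\eta_A^2$:
$$E_J\!\int|y|\Delta^2\le(2k)^{-3/4}\Big\{E_J\!\int y^4(\xi_A^2+\eta_A^2)\Big\}^{1/4}.$$
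By (9) at $G$ and at $H$, and the bound on $s_n(G)$, the last factor has upper limit at most $Ck^{1/2}$. So the absolute value of the expression in (ii) has upper limit at most $Ck^{-1/4}$, uniformly in $H$. Now let $k\to\infty$.

(iii) We have $|2n\int\psi\xi\zeta\,d\mu|\le2n\|\psi\|_2\sin\theta\le v_n(G)$. Thus (ii) gives
$$0\le s_n^+(G)\le s_n(G)\le v_n(G)+o(1).$$

For the lower bound on $s_n^+$, it suffices to consider sequences of pairs $(n,G)$ along which $v_n(G)\to v>0$. Let $\tilde\psi$ be $\psi1_{\{|\psi|\le v/4\}}$ minus its mean. By (i), $n^{1/2}\|\tilde\psi-\psi\|_2\to0$. So $g=\tilde\psi/\|\tilde\psi\|_2$ satisfies $|g|\le n^{1/2}$ from some point on. Take $\theta=\frac12n^{-1/2}$. Then $\cos\theta+g\sin\theta>0$, and
$$dH=(\cos\theta+g\sin\theta)^2\,dG$$
defines a distribution with $h(G,H)=n^{-1/2}$. By (ii),
$$T_n(H)-T_n(G)=2n\sin\theta\int\psi g\,dG+o(1)\to v.$$

(iv) Apply the Lindeberg–Feller theorem along sequences on which $v_n(G)$ converges, and use (i) and (iii). ∎

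THEOREM 1. *For any sequence $\{T_n\}$ as in Section 3 and any $F\in\mathscr F$, the following are equivalent. The limits are taken as $n\to\infty$ and $G\to F$.*

(a) *$\{T_n\}$ has asymptotically robust errors at $F$.*

(b) *$\limsup_ns_n(F)<\infty$, $\ s_n(G)-s_n(F)\to0$, and $\ b_n(G)\to0$.*

(c) *$\limsup_ns_n(F)<\infty$ and $\ \pi\big(\mathscr LZ_n(G),N(0,s_n(F)^2)\big)\to0$.*

PROOF. Lemma 5(iv) shows that (b) implies (c), and clearly (c) implies (a).

Assume (a). For some $M\ge1$ we eventually have $P\{|Z_n(G)|>M\}\le\varepsilon_0$. Suppose this holds at $G$ and at $H$, and that $h(G,H)\le n^{-1/2}$. By (H1), the sets
$$\{x:|T_n(x)-T_n(G)|\le M\}\quad\text{and}\quad\{x:|T_n(x)-T_n(H)|\le M\}$$
have $G^n$-measure at least $1-\varepsilon_0$ and $\frac12-\varepsilon_0$ respectively, so they intersect. Thus eventually $s_n(G)\le2M$.

By Lemma 1 we may now assume that the sequence is reduced. Lemma 3 bounds the fourth moments of the errors. Uniform integrability and (a) then give $b_n(G)-b_n(F)\to0$.

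Suppose $b_n(F)$ does not tend to zero. After a change of sign if necessary, there are $\delta>0$ and $U_r$ such that $b_n\ge\delta$ on $U_r$ for infinitely many $n$. For such $n$, start the resampling chain at $F$. Let $\tau$ be its exit time from $U_r$, and put $N=\lfloor n^{3/4}\rfloor$. Optional stopping gives
$$\delta\,E(\tau\wedge N)\le ET_n(\Gamma_{\tau\wedge N})-T_n(F)\le2n^{2/3}.$$
But each $\int\varphi_i\,d\Gamma_j$ is a martingale in $j$ whose increments have variance at most $1/n$. By Doob's inequality, $P\{\tau\le N\}\le dN/(nr^2)\to0$. So $E(\tau\wedge N)\sim n^{3/4}$, a contradiction.

Hence $b_n(G)\to0$, and Lemma 5 applies. By its part (iv) and by (a), the Prokhorov distance between $N(0,s_n(G)^2)$ and $N(0,s_n(F)^2)$ tends to zero. The variances are eventually bounded, so $s_n(G)-s_n(F)\to0$. ∎

COROLLARY 1. *A sequence of $\mathbb R^q$-valued functionals has asymptotically robust errors at $F$ if and only if* (b) *holds for $\{u\cdot T_n\}$ for every $u\in\mathbb R^q$.*

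PROOF. Necessity is immediate from Theorem 1. For sufficiency, take any sequence of pairs $(n,G)$ tending to $(\infty,F)$. Along it, the error laws under $G$ and under $F$ are tight, by (c) for the coordinates. Pass to a subsequence on which both converge. The two limits have the same one-dimensional projections, so they coincide. ∎

COROLLARY 2 (Hampel (1971), Theorems 1 and 1a). *Let $T_n$ be defined on the empirical measures of order $n$. Suppose $T_n(x)\to t_0$ as $n\to\infty$ and $x\to F$, and each $T_n$ is continuous $F^n$-almost everywhere on $\Omega^n$. Then the maps $G\mapsto\mathscr LT_n(G_n)$ are equicontinuous at $F$.*

PROOF. Give $T_n$ the value $t_0$ at all other distributions. Then $T_n(G)\to t_0$. For each coordinate, therefore, $s_n(G)\to0$, and $b_n(G)\to0$ by (1). By (c), $T_n(G_n)\to t_0$ in probability. Any finite set of sample sizes is covered by the continuous mapping theorem. ∎

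We now include the small sample sizes in the criterion.

THEOREM 2. *The sequence $\{T_n\}$ has robust errors at every $F$ if and only if every $T_n$ is continuous on $\mathscr F$ and* (b) *holds at every $F$. In particular, a constant sequence $T_n=T$ has robust errors everywhere if and only if $T$ is continuous.*

PROOF. Robustness of the errors at $F$ amounts to (a) together with continuity at $F$ of $G\mapsto\mathscr LZ_n(G)$ for each $n$. The latter holds if $T_n$ is continuous on $\mathscr F$.

Conversely, fix $n$ and suppose that $G\mapsto\mathscr LZ_n(G)$ is continuous at $F$. Fix a real $u$ and put $\chi(G)=E\exp\{iuT_n(G_n)\}$. Centering does not change $|\chi|$, so $|\chi|$ is continuous at $F$.

Let $G^{(j)}\to F$. The functions $P_j(t)=\chi((1-t)F+tG^{(j)})$ are polynomials of degree at most $n$, bounded by 1 on $[0,1]$. They therefore form a relatively compact family. Every limit $P$ satisfies $|P(t)|^2=|\chi(F)|^2$ on $[0,1]$. Comparing degrees shows that $P$ is constant, and $P(0)=\chi(F)$. Hence $\chi(G^{(j)})\to\chi(F)$.

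So under $G^{(j)}$ the law of the estimator and the law of its error both converge to the corresponding laws under $F$. This forces $T_n(G^{(j)})\to T_n(F)$.

Theorem 1 now gives the first assertion. For the second, continuity of $T$ at $F$ implies $s_n(G)\to0$ and, by (1), $b_n(G)\to0$. ∎

## 5. The case of a single functional

Let $T:\mathscr F\to\mathbb R$ be Borel as a function of the sample for each $n$. Put
$$\omega(G,t)=\sup\{|T(H)-T(G)|:h(G,H)\le t\},$$
and let $\omega^+$ be the same supremum without absolute values.

DEFINITION. The *slope* of $T$ at $G$ is $\sigma(G)=\limsup_{t\downarrow0}\omega(G,t)/t\in[0,\infty]$.

Every functional has a slope. For a functional with a Fréchet derivative in the Hellinger sense, it is the standard deviation of the influence function.

THEOREM 3. (i) *The sequence $\{n^{1/2}T\}$ has asymptotically robust errors at $F$ if and only if $\sigma$ is finite and continuous at $F$ and the bias $b_n(G)$ of this sequence tends to zero. In that case, as $n\to\infty$ and $G\to F$,*
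$$\mathscr L\big(n^{1/2}\{T(G_n)-T(G)\}\big)\to N(0,\sigma(F)^2).$$

(ii) *Let $a_n>0$. Suppose $\{a_nT\}$ has asymptotically robust errors at $F$, and no subsequence of $a_n\{T(F_n)-T(F)\}$ tends to zero in probability. Then $a_n/n^{1/2}$ is bounded away from $0$ and $\infty$, the conditions of* (i) *hold, and $\sigma(F)>0$.*

PROOF. Suppose $\alpha\le\omega^+(H,t)$ and $\omega(H,t)\le\beta$ whenever $h(G,H)\le R$. Then
$$\lfloor R/t\rfloor\alpha\le\omega(G,R)\le\lceil R/t\rceil\beta.\tag{12}$$
The upper bound follows by subdividing a geodesic. For the lower bound, take $\lfloor R/t\rfloor$ successive steps of length at most $t$, each nearly attaining the supremum $\omega^+$.

*Necessity in* (i). Here $s_n(G)=n^{1/2}\omega(G,n^{-1/2})$. Let $\varepsilon>0$. By Theorem 1 and Lemma 5(iii), there is a set $U_{2r}$ on which, for large $n$, both $s_n$ and $s_n^+$ are within $\varepsilon$ of $s_n(F)$. Let $s$ be a limit point of $s_n(F)$. Apply (12) with $t=n^{-1/2}$ and pass to the limit along a subsequence on which $s_n(F)\to s$. This gives
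$$|\omega(G,R)/R-s|\le\varepsilon\qquad(G\in U_r,\ 0<R\le r).$$
Hence $|\sigma-s|\le\varepsilon$ on $U_r$. Since $\varepsilon$ is arbitrary, $\sigma(F)=s$ and $\sigma$ is continuous at $F$. Since $s$ was any limit point, $s_n(F)\to\sigma(F)$. The statements about the bias and the limit law now follow from Theorem 1.

*Sufficiency in* (i). We show that $s_n(G)\to\sigma(F)$. Let $\varepsilon>0$, and let $|\sigma-\sigma(F)|\le\varepsilon$ on $U_{2r}$. Then $T$ is $h$-continuous on $U_{2r}$. Along any geodesic in $U_{2r}$ its Dini derivatives are bounded in absolute value by $\sigma(F)+\varepsilon$, so it is Lipschitz there with that constant. Thus eventually $s_n(G)\le\sigma(F)+\varepsilon$.

Lemma 5 therefore applies. After shrinking the neighborhood, $s_n^+\ge s_n-\varepsilon$ on $U_{2r}$ for large $n$. For fixed $H$, monotonicity of $\omega(H,\cdot)$ gives $\limsup_ns_n(H)=\sigma(H)$. Hence
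$$\limsup_{t\downarrow0}\omega^+(H,t)/t\ge\sigma(F)-2\varepsilon\qquad(H\in U_{2r}).\tag{13}$$

Put $\lambda=\sigma(F)-3\varepsilon$. It remains to prove $\omega(G,t)\ge\lambda t$ for $G\in U_r$ and $t\le r$, and we may assume $\lambda>0$. The closed $h$-ball $\mathscr B$ of radius $t$ about $G$ is complete, and $T$ is bounded and $h$-continuous on it. Under these conditions Ekeland's (1974) variational principle provides $H\in\mathscr B$ such that
$$T(H)\ge T(G)+\lambda h(G,H),\qquad T(H')\le T(H)+\lambda h(H,H')\quad(H'\in\mathscr B).$$
If $h(G,H)<t$, the second inequality contradicts (13). So $h(G,H)=t$, and the first inequality gives $\omega(G,t)\ge\lambda t$. This proves (b).

(ii) Now $s_n(G)=a_n\omega(G,n^{-1/2})$. By Theorem 1(c) and the hypothesis, $\liminf_ns_n(F)>0$. By Theorem 1(b) and Lemma 5(iii), there are $0<c<C<\infty$ and $U_{2r}$ such that $c\le s_n^+\le s_n\le C$ on $U_{2r}$ for large $n$. Then (12) gives
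$$c\lfloor rn^{1/2}\rfloor\le a_n\,\omega(F,r)\le C\lceil rn^{1/2}\rceil.$$
So $0<\omega(F,r)<\infty$, and $a_n$ is of exact order $n^{1/2}$. Multiplication by the bounded factors $n^{1/2}/a_n$ preserves (a), so (i) applies. Finally, $\sigma(F)=0$ would make $a_n\{T(F_n)-T(F)\}$ tend to zero in probability. ∎

On a finite sample space the criterion can be stated without reference to sampling. We regard distributions as vectors, with Euclidean norm $|\cdot|$.

THEOREM 4. *Let $\Omega$ be finite, let $F$ charge every point, and let $\sigma$ be bounded near $F$. Then the bias $b_n(G)$ of $\{n^{1/2}T\}$ tends to zero if and only if*
$$T(G+\Delta)+T(G-\Delta)-2T(G)=o(|\Delta|)\qquad(G\to F,\ \Delta\to0).\tag{14}$$
*Consequently, at such an $F$, the errors of $\{n^{1/2}T\}$ are asymptotically robust if and only if $\sigma$ is continuous at $F$ and* (14) *holds.*

Condition (14) is a local form of smoothness in the sense of Zygmund.

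PROOF. Near $F$ the distance $h$ is comparable to the Euclidean one, and $T$ is Lipschitz.

Assume (14). Along any sequence $(n,G)\to(\infty,F)$, consider the functions
$$z\mapsto n^{1/2}\{T(G+n^{-1/2}z)-T(G)\}$$
on the vectors with coordinate sum zero. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a function $f$, which is odd by (14). Along it, $Z_n(G)$ converges in law to $f(N)$, with $N$ a centered normal vector. Outside an event of probability $e_n$ we have $|Z_n(G)|\le Cn^{1/2}|G_n-G|$, so the truncated errors are bounded in $L^2$. Hence $b_n(G)\to Ef(N)=0$.

Conversely, assume $b_n(G)\to0$. Given a small $\Delta$, choose $n$ of exact order $|\Delta|^{-2}$ with $h(G,G\pm\Delta)\le n^{-1/2}$. In Lemma 5 we have $\max|\psi|=O(n^{-1/2})$, since the masses of $G$ are bounded below. Expanding the square root in Lemma 5(ii) gives
$$n^{1/2}\{T(G\pm\Delta)-T(G)\}=\pm n\sum_x\psi(x)\Delta(x)+o(1).$$
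Adding the two equations proves (14). The last assertion follows from Theorem 3. ∎

## 6. The effect of gross errors

Continuity of $T$ at $F$ implies that
$$B(t)=\sup_{H\in\mathscr F}|T((1-t)F+tH)-T(F)|$$
tends to zero with $t$, but it gives no rate. Robustness of the normalized errors gives a rate, and the rate cannot be improved.

THEOREM 5. *If $\{n^{1/2}T\}$ has asymptotically robust errors at $F$, then $B(t)=o(t^{1/2})$ as $t\downarrow0$.*

*Conversely, let $g$ be concave and nondecreasing on $[0,1]$, with $g(0)=0$ and $g(t)=o(t^{1/2})$. Let $\Omega=\mathbb R$ and let $F$ be uniform on $[0,1]$. Then there is a continuous $T$ such that $\{n^{1/2}T\}$ has robust errors at $F$, $\sigma(F)>0$, and $B\ge g$.*

PROOF. For small $t$ let $n=\lfloor1/(5t)\rfloor$. The mixture $H_t=(1-t)F+tH$ satisfies $h(F,H_t)\le2\arcsin t^{1/2}\le n^{-1/2}$. Let $L$ be the density of the absolutely continuous part of $H$ with respect to $F$, and put
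$$w=(1-t+tL)^{1/2}-(1-t)^{1/2}.$$
Then $0\le w\le\min\{tL,(tL)^{1/2}\}$. By Lemma 5(ii) with $G=F$, uniformly in $H$,
$$n^{1/2}\{T(H_t)-T(F)\}=2n\int\psi w\,dF+o(1).$$
Splitting the integral according to whether $|\psi|\le\varepsilon$, we find
$$2n\int|\psi|w\,dF\le2nt\varepsilon+2(nt)^{1/2}\Big(n\int_{|\psi|>\varepsilon}\psi^2\,dF\Big)^{1/2}.$$
Since $nt\le1/5$, Lemma 5(i) gives $B(t)=o(n^{-1/2})=o(t^{1/2})$.

For the converse, let $\varphi(x)$ be $x$ clipped to $[0,1]$. Define
$$p(G)=\int\varphi(x-1)\,G(dx),\qquad T(G)=\int\varphi\,dG+g(p(G)).$$
This functional is continuous, and contamination at the point 2 shows $B\ge g$.

If $p=p(G)>0$, concavity gives $|g(p')-g(p)|\le|p'-p|\,g(p)/p$ for all $p'\in[0,1]$. The variance of $p(G_n)$ is at most $p/n$. Hence
$$n^{1/2}E|g(p(G_n))-g(p)|\le g(p)/p^{1/2},$$
which tends to zero as $G\to F$. If $p=0$, the left side vanishes. The central limit theorem for the bounded linear term now shows that the error law tends to $N(0,1/12)$. So (a) holds, and $\sigma(F)^2=1/12$ by Theorem 3. Continuity of $T$ takes care of each fixed $n$. ∎

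In particular, robust errors do not require a bounded influence function.

## 7. Examples

In (ii)–(iv), $F$ is uniform on two or three points. We use an affine coordinate $z$ on $\mathscr F$, real or complex respectively, with $z(F)=0$ and with Fisher–Rao line element $|dz|$ at $F$. The functionals are specified near $F$ and extended continuously to $\mathscr F$. All three are therefore robust in Hampel's sense.

(i) *The median.* Let $G$ be uniform on an even number of distinct real points. Arbitrarily small changes of the weights move the median to either of the two middle points, so $\sigma(G)=\infty$. Such $G$ are dense. By Theorem 3, at no $F$ does any normalization give the median asymptotically robust errors without a degenerate limit point. This includes the normal distribution, where the median is robust in Hampel's sense and asymptotically normal.

(ii) *The bias condition cannot be dropped.* On two points let $T=|z|$. The slope is continuous at $F$, with value 1. But (14) fails at $G=F$, so the errors of $\{n^{1/2}T\}$ are not asymptotically robust.

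(iii) *Robust errors without an influence function.* On three points put
$$\theta(t)=\log\log(1/t),\qquad f(z)=ze^{i\theta(|z|)},\qquad f(0)=0,\qquad T=\operatorname{Re}f.$$
As $z\to0$, the differential of $f$ is the rotation through $\theta(|z|)$ plus $o(1)$, and the second derivatives of $f$ are $o(1/|z|)$. Hence $\sigma(G)\to1$ as $G\to F$ with $G\ne F$. Also $\sigma(F)=1$, since $\max_{|z|=t}|T|=t$.

To check (14), suppose first that $|z|\ge2|\Delta|$. Then the bound on the second derivatives makes the second difference $o(|\Delta|)$. If $|z|<2|\Delta|$, all three points lie in the disc $|w|\le3|\Delta|$. On this disc,
$$\big|f(w)-we^{i\theta(|\Delta|)}\big|\le\frac{|w|\,\big|\log(|w|/|\Delta|)\big|}{\log\{1/(3|\Delta|)\}}=o(|\Delta|).$$
A linear map has no second differences, so (14) holds in this case too.

By Theorems 3 and 4 and the continuity of $T$, the sequence $\{n^{1/2}T\}$ has robust errors at $F$, with limit $N(0,1)$. Yet for every $z\ne0$,
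$$T(tz)/t=|z|\cos\{\arg z+\theta(t|z|)\}$$
has no limit as $t\downarrow0$. So $T$ has no derivative at $F$ in any nonzero direction, and no criterion that requires a derivative at $F$ can be necessary.

(iv) *The slope condition cannot be dropped.* On two points let $T=z\cos\theta(|z|)$, with $T=0$ at $z=0$. This is the preceding functional restricted to real $z$. It is Lipschitz near $F$ and satisfies (14), so the bias condition holds. But $\sigma=|\cos\theta(|z|)|+o(1)$ has no limit at $F$, so the errors of $\{n^{1/2}T\}$ are not asymptotically robust.
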